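\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Tree}{\textnormal{\textsc{Tree}}}
\newcommand{\Step}{\textnormal{\textsc{Step}}}
\newcommand{\Res}{\textnormal{\textsc{Residual}}}

\title{The Sharp Exponent of Planning with a Simulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{sparse sampling} algorithm \citep{kmn02} plans in any Markov decision process with a number of simulator calls that does not depend on the number of states. With $A$ actions and horizon $H$, about $A^H$ calls are necessary even for deterministic transitions, whereas sparse sampling uses about $(A\,\mathrm{poly}(H/\epsilon))^H$ calls for accuracy $\epsilon$. In this work, we show that the lower bound has the right exponent: $A^{(1+o(1))H}$ calls suffice under arbitrary stochastic transitions whenever $\ln(1/\epsilon)=o(H)$. In particular, planning with two actions costs $2^{H+o(H)}$ calls. For discounted problems, we determine the logarithm of the minimax cost up to a factor that tends to one as the discount tends to one, uniformly in the accuracy and in the number of actions. Our planner repeatedly lowers an upper bound on the entropy-regularized value function, using trees with a single sampled successor per action. The analysis shows that $o(H\ln A)$ nested rounds of such trees are enough.
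\end{abstract}

\section{Introduction}
In online planning, an agent is given its current state and a simulator of the environment, and it must choose a good action after a limited number of simulations. This is the setting of Monte Carlo tree search \citep{uct}. Its theory starts with \citet{kmn02}, who showed that the number of simulations need not depend on the size of the state space. They also showed that it must grow exponentially with the horizon, because a single reward can be hidden among the $A^H$ leaves of a deterministic tree.

The two bounds are far apart. A planner that draws one successor per action matches the lower bound, but it mistakes lucky transitions for good actions. Sparse sampling removes this bias by drawing $\mathrm{poly}(H/\epsilon)$ successors per action, and the factor compounds over $H$ levels. Even two successors per action would turn $2^H$ into $4^H$. The lower bound is known to have the right exponent for deterministic transitions and for open-loop policies \citep{bm10}. For general stochastic transitions, \citet{gvm16} give guarantees that depend on the instance.

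More recently, entropy regularization \citep{grill19,dam26} and multilevel Monte Carlo \citep{sw23,beck25,noise26} have produced worst-case bounds that are polynomial in $1/\epsilon$. These results concern the dependence on the accuracy. To our knowledge, they leave open the base of the exponential: does a stochastic environment force a planner to branch more widely than its set of actions?

In this work, we prove that asymptotically it does not. We give a planner that uses $A^{(1+o(1))H}$ simulator calls, with no assumption on the transitions and no gap condition. It maintains an upper bound on the value function and improves it in rounds. With $K$ nested rounds, the cost is roughly $A^H\binom{K+H}{H}$, so for a fixed number of actions we need $K=o(H)$. We obtain this by showing that each round lowers the largest error by an amount that exceeds the temperature by a logarithmic factor. Regularization is only a tool here, and our guarantees are for the unregularized problem.

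\section{Preliminaries and Setting}
\subsection{Markov Decision Processes}
An $H$-step Markov decision process (MDP) has layers of states $\calS_1,\dots,\calS_{H+1}$, a set $\calA$ of $A\ge2$ actions, and a discount $\gamma\in(0,1]$. Playing $a$ in $s\in\calS_h$, with $h\le H$, yields a random reward in $[0,1]$ with mean $R(s,a)$ and a successor $s'\sim P(\cdot\mid s,a)$ in $\calS_{h+1}$. States in $\calS_{H+1}$ are terminal, and all value functions are zero on them. We take the layers to be countable to avoid questions of measurability. Their size plays no role.

We write $(\P U)(s,a)\triangleq\E_{s'\sim P(\cdot\mid s,a)}[U(s')]$. The value $V^\pi(s)$ is the expected discounted return of the policy $\pi$ from $s$, and we set $V^\star\triangleq\max_\pi V^\pi$ and $Q^\star\triangleq R+\gamma\P V^\star$. The \textit{residual} of a bounded function $U$ is
\[
(\B U)(s,a)\triangleq R(s,a)+\gamma(\P U)(s,a)-U(s).
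\]
Until Theorem~\ref{thm:complexity}, we assume that $\gamma=1-1/p$ for a real number $p\ge100$. Undiscounted and infinite-horizon problems will be reduced to this case.

\paragraph{Entropy Regularized MDP:} At temperature $\lambda\ge0$, let $V^\pi_\lambda$ be the value of $\pi$ when $-\lambda\ln\pi(a\mid s)$ is added to each reward. Let $V_\lambda\triangleq\max_\pi V_\lambda^\pi$, so that $V_0=V^\star$. For $\lambda>0$, the optimal policy $\pi_\lambda$ satisfies the temporal consistency equation \citep{nachum17,dai18}
\begin{equation}\label{eq:consistency}
(\B V_\lambda)(s,a)=\lambda\ln\pi_\lambda(a\mid s)\qquad\text{for all nonterminal $s$ and all $a$.}
\end{equation}

\subsection{Planning with a Simulator}
A simulator call takes a pair $(s,a)$ and returns a fresh sample of the reward and the successor. A \textit{planner} receives a state, makes simulator calls, and returns an action. Running it at each step with fresh randomness defines a policy $\pi$. The planner is \textit{$\epsilon$-sound} if $V^\star-V^\pi\le\epsilon$ at every state of every MDP. Its cost is the largest number of calls that it makes to return one action.

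We denote by $N_{\rm ep}(A,H,\epsilon)$ the least cost of an $\epsilon$-sound planner for undiscounted $H$-step MDPs. We denote by $N_{\rm disc}(A,\gamma,\epsilon)$ the same quantity for infinite-horizon discounted MDPs. Our planner only queries states that it has already encountered, while the lower bounds allow queries at any state.

\section{Thin-Tree Descent}
In this section, we define the planner and explain its design. It works with the following kind of upper bound. Call a bounded function $U$, zero on terminal states, \textit{$\lambda$-feasible} if
\begin{equation}\label{eq:feasible}
\sum_{a\in\calA}\exp\big((\B U)(s,a)/\lambda\big)\le1\qquad\text{for every nonterminal }s.
\end{equation}

\begin{lemma}[Feasible functions]\label{lem:feasible}
If $U$ is $\lambda$-feasible, then $U\ge V_\lambda$, and $U$ is $\lambda'$-feasible for all $0<\lambda'\le\lambda$. Moreover, $0\le V_\lambda-V_{\lambda'}\le(\lambda-\lambda')\,p\ln A$ for all $0\le\lambda'\le\lambda$.
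\end{lemma}

The planner runs in phases $i=0,1,\dots$, each made of $n$ rounds. Its parameters are
\begin{gather*}
n\triangleq\lceil2\sqrt p\ln A\rceil,\qquad \alpha\triangleq\frac1n,\qquad w_j\triangleq(1-\alpha)^{n-j},\qquad
\theta\triangleq1-\frac{\ln p}{13\sqrt p},\qquad \lambda_i\triangleq\frac{\theta^i}{\ln A},\\
m\triangleq108An^2p^3,\qquad m_d\triangleq\lceil m\theta^{-3d}\rceil .
\end{gather*}
Let $U_0$ equal $2p$ on nonterminal states. The planner consists of three mutually recursive procedures. Every invocation uses fresh randomness.

\paragraph{$\Tree(i,s,J)$} returns numbers $(Y_1,\dots,Y_J)$, where $1\le J\le n$. If $s$ is terminal, they all equal $1$. Otherwise:
\begin{enumerate}
\item Obtain $(\hat B(a))_{a\in\calA}$ from $\Res(i,s)$, and set
\[
\hat b(a)\triangleq\frac{\exp(\hat B(a)/\lambda_i)}{\max\{1,\sum_{a'}\exp(\hat B(a')/\lambda_i)\}},\qquad\rho_1\triangleq\hat b.
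\]
\item In round $j=1,\dots,J$, draw one successor $s'\sim P(\cdot\mid s,a)$ for each action $a$. Let $Y'_{j,a}$ be the last output of $\Tree(i,s',j)$, and let $T_{j,a}\triangleq1-\gamma+\gamma Y'_{j,a}$. Then set
\begin{equation}\label{eq:update}
Y_j\triangleq\sum_a\rho_j(a)^{1-\alpha}\,\hat b(a)^\alpha\,T_{j,a},\qquad
\rho_{j+1}(a)\triangleq\frac{\rho_j(a)^{1-\alpha}\,\hat b(a)^\alpha\,T_{j,a}}{Y_j}.
\end{equation}
\end{enumerate}

\paragraph{$\Step(i,s)$} returns $0$ if $s$ is terminal. Otherwise, it runs $\Tree(i,s,n)$ and returns
\[
\lambda_i\Big(1+\sum_{j=1}^nw_j\ln\max\{Y_j,p^{-2}\}\Big).
\]

\paragraph{$\Res(i,s)$} returns, for each action $a$, the sum $\hat B(a)$ of the following $i+1$ averages. Each sample uses its own simulator call $(r,s')$ at $(s,a)$.
\begin{enumerate}
\item The average of $m_i$ samples of $r+\gamma U_0(s')-U_0(s)$.
\item For each $0\le k<i$, the average of $m_{i-k}$ samples of $\gamma\,\Step(k,s')-\Step(k,s)$.
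\end{enumerate}

\medskip
Given a nonterminal state $s$ and an accuracy $\epsilon$, \textit{Thin-Tree Descent} sets
\[
I\triangleq\big\lceil13\sqrt p\,\ln(7p/\epsilon)/\ln p\big\rceil .
\]
It returns the vector $\hat Q(s,\cdot)$ computed as in $\Res(I,s)$, except that the subtracted terms $U_0(s)$ and $\Step(k,s)$ are omitted in this outermost invocation.

The procedures define deterministic functions
\begin{equation}\label{eq:U}
U_{i+1}(s)\triangleq U_i(s)+\E[\Step(i,s)],
\end{equation}
which are never stored. By construction, $\Res(i,s)$ is an unbiased estimate of $(\B U_i)(s,\cdot)$, of the multilevel type \citep{giles08}.

To see what the rounds do, think of $-\B U_i$ as a nonnegative cost. Round $j$ explores a tree with one successor per action, and $Y_j$ measures how much weight the current policy puts on cheap paths in this tree. If cheap paths are rare, then $Y_j$ is small and $U_i(s)$ is lowered. A successor created in round $j$ runs only $j$ rounds, so round indices never increase along a branch. This is why the number of nodes grows by a binomial coefficient and not by a factor at each level. Estimating the residual costs a factor $\mathrm{poly}(A,p)$, and grouping the rounds into phases lets us pay it only once every $n$ rounds.

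\section{Analysis}
In this section, we state the steps of the argument and our main results. All proofs are in the appendix. We first control the error of the residual estimates.

\begin{lemma}[Residual estimates]\label{lem:residual}
For every phase $i$ and nonterminal state $s$, the output of $\Res(i,s)$ satisfies
\[
\E\max_a|\hat B(a)-(\B U_i)(s,a)|\le\frac{\lambda_i}{2p}.
\]
The same bound, with $i=I$, holds for $\hat Q(s,\cdot)$ as an estimate of $(R+\gamma\P U_I)(s,\cdot)$.
\end{lemma}

The policies $\rho_j$ are built from single samples and can be very noisy. This does not invalidate the upper bound, because the logarithm of \eqref{eq:update} telescopes exactly over the rounds.

\begin{lemma}[Feasibility is preserved]\label{lem:preserve}
If $U_i$ is $\lambda_i$-feasible, then so is $U_{i+1}$.
\end{lemma}

The next lemma is the main step. Let $\Delta\triangleq2n\sqrt p$.

\begin{lemma}[Large errors have small weight]\label{lem:weight}
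Suppose that $U_i$ is $\lambda_i$-feasible and that $Z\triangleq(U_i-V_{\lambda_i})/\lambda_i$ is at most $\Delta$ everywhere. Then each output of $\Tree(i,s,J)$ satisfies
\[
\E[Y_j]\le1-\frac{Z(s)}{n+\Delta}+\frac1{2n}.
\]
\end{lemma}

Informally, the error vanishes at terminal states and never exceeds $\Delta$. If it is close to $\Delta$ at $s$, then no policy can often reach the end of the episode cheaply from $s$. At a state with $Z(s)=\Delta$, the lemma gives $\E[Y_j]\le p^{-1/2}$, so a round lowers $U_i(s)$ by order $\lambda_i\ln p$. Halving the error therefore takes $O(p\ln A/\ln p)$ rounds. The factor $\ln p$ is the saving on which our result rests.

\begin{lemma}[Convergence]\label{lem:convergence}
For every $i\ge0$, we have $0\le U_i-V^\star\le6p\,\theta^i$.
\end{lemma}

It remains to count the simulator calls. Write
\[
\omega(p)\triangleq\frac{\ln\ln p}{\ln p}.
\]
Below, $C$ denotes an absolute constant, and $O(\cdot)$ hides only absolute constants.

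\begin{theorem}[Performance guarantee of Thin-Tree Descent]\label{thm:guarantee}
Consider an $H$-step MDP with $\gamma=1-1/p$ and $p\ge100$, and let $\epsilon\in(0,1]$. At every nonterminal state $s$,
\[
\E\max_a|\hat Q(s,a)-Q^\star(s,a)|\le\epsilon .
\]
On every run, the number $N$ of simulator calls satisfies
\[
\log_AN\le H+C\,\omega(p)\big(H+p\ln(p/\epsilon)\big).
\]
\end{theorem}

Together with the hidden-reward construction of \citet{kmn02}, this identifies the exponent of the minimax cost.

\begin{theorem}[Sample complexity of planning]\label{thm:complexity}
Let $A\ge2$ and $\epsilon\in(0,1/2]$.
\begin{enumerate}
\item[(i)] If $p\triangleq H/\ln(eH/\epsilon)\ge100$, then
\[
\Big(1-\frac2p\Big)H\;\le\;\log_AN_{\rm ep}(A,H,\epsilon)\;\le\;\big(1+C\omega(p)\big)H .
\]
\item[(ii)] If $p\triangleq1/(1-\gamma)\ge100$ and $H_{\gamma,\epsilon}\triangleq\ln(p/\epsilon)/\ln(1/\gamma)$, then
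\[
\Big(1-\frac C{\ln p}\Big)H_{\gamma,\epsilon}\;\le\;\log_AN_{\rm disc}(A,\gamma,\epsilon)\;\le\;\big(1+C\omega(p)\big)H_{\gamma,\epsilon}.
\]
\end{enumerate}
\end{theorem}

Thus $N_{\rm ep}=A^{(1+o(1))H}$ whenever $\ln(1/\epsilon)=o(H)$. Likewise, as $\gamma\to1$ and uniformly in $A$ and $\epsilon$,
\[
N_{\rm disc}=\Big(\frac1{\epsilon(1-\gamma)}\Big)^{(1+o(1))\ln A/\ln(1/\gamma)} .
\]

For fixed $A$, the condition on $\epsilon$ in the episodic case cannot be weakened. \citet[Theorem~1]{mt04} show that, for small $\epsilon$ and a small constant failure probability, finding an $\epsilon$-optimal arm among $k$ Bernoulli arms takes $\Omega(k/\epsilon^2)$ samples in the worst case. Placing the arms at the $A^H$ leaves of a tree and applying Markov's inequality gives $N_{\rm ep}=\Omega(A^H/(H\epsilon^2))$.

\paragraph{Comparison with prior planners:} For fixed $A$ and $\epsilon$, sparse sampling has $\ln N=\Theta(H\ln H)$, and we obtain $\ln N=H\ln A+o(H)$. The exponent $\ln A/\ln(1/\gamma)$ in the discounted case is the one that \citet{bm10} attain for open-loop planning when $\gamma$ is close to one. We attain it up to a factor $1+o(1)$ while competing with all closed-loop policies. Multilevel estimators \citep{sw23,beck25,noise26} improve on sparse sampling by using cheap estimates as control variates for expensive ones. We use this idea between phases. An analysis that pays even a constant factor per level of the MDP gives at best $(cA)^H$ with $c>1$, and we know of no earlier bound with base $A$. The $\tilde O(\epsilon^{-4})$ guarantee of \citet{grill19} is for the regularized value at a fixed temperature, with a constant that depends on the temperature and on the discount.

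\paragraph{Comparison with dual and multiplicative methods:} Trees with one successor per action were introduced by \citet{kmn00}. Optimizing over sampled outcomes with a penalty built from a value estimate gives an upper bound, which is the principle of information relaxation \citep{rogers07,bss10}. Such bounds are iterated by \citet{cg18} for optimal stopping and by \citet{cmly24} for general control. The update \eqref{eq:update} combines the reward-weighted update of \citet{dh97} with the geometric averaging of regularized natural policy gradient \citep{cen22}. Its linearity in exponentiated values is that of \citet{todorov06}. What we add is Lemma~\ref{lem:weight}, together with a sampling scheme under which it holds with one successor per action and round.

\section{Conclusion and Future Work}
We have shown that planning under stochastic transitions has the same leading exponent as exhaustive search in a deterministic tree. The result is asymptotic: $\omega(p)$ decays slowly and our constants are large, so the planner is not practical. We do not know the true size of the $o(H)$ term, nor the exact exponent at a fixed discount. It would also be interesting to find the exponent for two-player games, where the one-sided condition \eqref{eq:feasible} has no direct counterpart.

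\newpage
\appendix

\section{Outline}
\begin{enumerate}
\item Appendix~\ref{app:notation} collects the notation.
\item Appendices~\ref{app:feasible} to~\ref{app:convergence} prove Lemmas~\ref{lem:feasible} to~\ref{lem:convergence}.
\item Appendices~\ref{app:guarantee} and~\ref{app:complexity} prove Theorems~\ref{thm:guarantee} and~\ref{thm:complexity}.
\item Appendix~\ref{app:technical} contains two elementary inequalities.
\end{enumerate}

\section{Notations}\label{app:notation}
\begin{center}
\begin{tabular}{lll}
\hline
$p$ & $\triangleq$ & $1/(1-\gamma)$, at least $100$\\
$\B U$ & $\triangleq$ & $R+\gamma\P U-U$, the residual of $U$\\
$V_\lambda,\pi_\lambda$ & $\triangleq$ & optimal value and policy at temperature $\lambda$\\
$n,\alpha$ & $\triangleq$ & $\lceil2\sqrt p\ln A\rceil$ rounds per phase, and $1/n$\\
$w_j,w$ & $\triangleq$ & $(1-\alpha)^{n-j}$, and $\sum_{j=1}^nw_j$\\
$\theta,\lambda_i$ & $\triangleq$ & $1-\ln p/(13\sqrt p)$, and $\theta^i/\ln A$\\
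$m,m_d$ & $\triangleq$ & $108An^2p^3$, and $\lceil m\theta^{-3d}\rceil$\\
$\Delta$ & $\triangleq$ & $2n\sqrt p$, the largest error in units of temperature\\
$U_i$ & $\triangleq$ & upper bound of phase $i$, defined by \eqref{eq:U}\\
\hline
\end{tabular}
\end{center}
Since $p\ge100$ and $A\ge2$, we have
\begin{equation}\label{eq:params}
n\ge1.38\sqrt p,\qquad p\ln A\le\frac\Delta4,\qquad \frac n2\le w=n\big(1-(1-\alpha)^n\big)\le n,\qquad\theta^{-3}\le2 .
\end{equation}

A \textit{sub-probability vector} is a nonnegative vector whose sum is at most one. In \Tree{}, the vectors $\hat b$ and $\rho_j$ are positive sub-probability vectors, so H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_a\rho_j(a)^{1-\alpha}\,\hat b(a)^\alpha\le1.
\end{equation}
Backward induction on the layer then shows that $Y_j\in(0,1]$. The first $j$ rounds of $\Tree(i,s,J)$ do not depend on $J\ge j$. When the phase is fixed, we may therefore write $Y_j(s)$ for a random variable with the law of the $j$th output at $s$.

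\section{Proof of Lemma~\ref{lem:feasible}}\label{app:feasible}
\begin{proof}
We use the regularized telescoping identity of \citet[Lemma~2]{tv20}, in its finite-horizon form. For any policy $\pi$ started at $s_0=s$,
\[
V_\lambda^\pi(s)-U(s)=\E^\pi\sum_t\gamma^t\big[(\B U)(s_t,a_t)-\lambda\ln\pi(a_t\mid s_t)\big],
\]
where the sum runs until termination. It holds because the terms $\gamma^{t+1}U(s_{t+1})-\gamma^tU(s_t)$ sum to $-U(s)$. By Jensen's inequality, the expectation of each bracket given $s_t$ is at most
\[
\lambda\ln\sum_a\exp\big((\B U)(s_t,a)/\lambda\big)\le0 .
\]
Hence $U\ge V_\lambda$.

Feasibility implies $\B U\le0$, so lowering the temperature can only decrease each term of \eqref{eq:feasible}. Finally, $V_\lambda^\pi-V_{\lambda'}^\pi$ equals $\lambda-\lambda'$ times the expected discounted sum of the entropies of $\pi$, and this sum lies in $[0,p\ln A]$. Maximizing over $\pi$ proves the last claim.
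\end{proof}

\section{Proof of Lemma~\ref{lem:residual}}\label{app:residual}
\begin{proof}
By \eqref{eq:U}, $\hat B(a)$ has mean $(\B U_i)(s,a)$. We bound its variance.

A sample in the first average has variance at most $1/4$, because $U_0(s')$ depends only on the layer of $s'$. At any state, the output of $\Step(k,\cdot)$ lies in $[\lambda_k(1-2n\ln p),\lambda_k]$. Its variance is thus at most $(\lambda_kn\ln p)^2$, even when the state is random. The two invocations of \Step{} in a sample are independent, so a sample of index $k$ has variance at most $2(\lambda_kn\ln p)^2$.

All samples are independent. Using $\lambda_k/\lambda_i=\theta^{-(i-k)}$, $\ln A\le n$ and $\ln p\le\sqrt p$, we obtain
\[
\frac{\operatorname{Var}\hat B(a)}{\lambda_i^2}
\le\frac{\theta^i\ln^2A}{4m}+\frac{2n^2\ln^2p}{m}\sum_{d\ge1}\theta^d
\le\frac{n^2+26n^2\sqrt p\ln p}{m}\le\frac{27n^2p}{m}=\frac1{4Ap^2}.
\]
Therefore
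\[
\E\max_a|\hat B(a)-(\B U_i)(s,a)|\le\Big(\sum_a\operatorname{Var}\hat B(a)\Big)^{1/2}\le\frac{\lambda_i}{2p}.
\]
The estimate $\hat Q(s,a)$ has mean $(R+\gamma\P U_I)(s,a)$ and obeys the same variance bound.
\end{proof}

\section{Proof of Lemma~\ref{lem:preserve}}\label{app:preserve}
\begin{proof}
Fix a nonterminal state $s$ and consider a run of $\Tree(i,s,n)$. Define
\begin{equation}\label{eq:bxi}
b(a)\triangleq\exp\big((\B U_i)(s,a)/\lambda_i\big),\qquad
\xi\triangleq\max_a|\hat B(a)-(\B U_i)(s,a)|/\lambda_i .
\end{equation}
Lemma~\ref{lem:residual} gives $\E\xi\le1/(2p)$. Since $\sum_ab(a)\le1$, the denominator in the definition of $\hat b$ lies in $[1,e^\xi]$. Hence
\begin{equation}\label{eq:sandwich}
e^{-2\xi}\,b(a)\le\hat b(a)\le e^{\xi}\,b(a).
\end{equation}

Taking logarithms in \eqref{eq:update} gives
\[
\ln\frac{\rho_{j+1}(a)}{\hat b(a)}=(1-\alpha)\ln\frac{\rho_j(a)}{\hat b(a)}+\ln T_{j,a}-\ln Y_j .
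\]
As $\rho_1=\hat b$, this recursion yields
\begin{equation}\label{eq:telescope}
\ln\rho_{n+1}(a)=\ln\hat b(a)+\sum_{j=1}^nw_j\big(\ln T_{j,a}-\ln Y_j\big).
\end{equation}

Let $\ell(y)\triangleq\ln\max\{y,p^{-2}\}$ for $y\in(0,1]$. We have $\ln y\le\ell(y)$ and
\[
\ln(1-\gamma+\gamma y)\ge\gamma\,\ell(y).
\]
For $y\ge p^{-2}$, this is concavity of the logarithm. For $y<p^{-2}$, it follows from $1-\gamma=p^{-1}\ge p^{-2\gamma}$. Define
\begin{equation}\label{eq:D}
D(s)\triangleq\sum_{j=1}^nw_j\E\,\ell(Y_j(s)),
\end{equation}
which is zero on terminal states. Taking expectations in \eqref{eq:telescope} and using \eqref{eq:sandwich}, we get
\begin{equation}\label{eq:elog}
\E\ln\rho_{n+1}(a)\ge\ln b(a)-\frac1p+\gamma(\P D)(s,a)-D(s).
\end{equation}

By definition, $U_{i+1}-U_i$ equals $\lambda_i(D+1)$ on nonterminal states and zero on terminal states. It follows that
\[
\frac{(\B U_{i+1})(s,a)}{\lambda_i}\le\ln b(a)+\gamma(\P D)(s,a)-D(s)+\gamma-1 .
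\]
The right-hand side is that of \eqref{eq:elog}. Jensen's inequality now gives
\[
\sum_a\exp\big((\B U_{i+1})(s,a)/\lambda_i\big)\le\sum_a\exp\big(\E\ln\rho_{n+1}(a)\big)\le\E\sum_a\rho_{n+1}(a)=1.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:weight}}\label{app:weight}
\begin{proof}
By Lemma~\ref{lem:feasible}, $0\le Z\le\Delta$. Let $F(s)\triangleq1-Z(s)/(n+\Delta)$, which lies in $(0,1]$. We prove that $\E Y_j(s)\le F(s)+1/(2n)$ by backward induction on the layer. On terminal states, $Y_j=F=1$.

Fix a nonterminal state $s$, let $b$ and $\xi$ be as in \eqref{eq:bxi}, and set
\[
f(a)\triangleq1-\frac{\gamma(\P Z)(s,a)}{n+\Delta}\in(0,1].
\]
The induction hypothesis gives $\E T_{j,a}\le f(a)+\gamma/(2n)$. The variable $T_{j,a}$ comes from a fresh successor and a fresh invocation, so it is independent of $(\rho_j,\hat b)$. Together with \eqref{eq:holder}, this gives
\begin{equation}\label{eq:EY}
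\E Y_j(s)\le\E S+\frac\gamma{2n},\qquad\text{where}\quad S\triangleq\sum_a\rho_j(a)^{1-\alpha}\,\hat b(a)^\alpha f(a)\le1 .
\end{equation}

We bound $S$ for every value of $\rho_j$. Let
\[
d(a)\triangleq Z(s)-\gamma(\P Z)(s,a),\qquad M\triangleq n+\Delta-Z(s)\ge n .
\]
Then $f(a)=F(s)\,(1+d(a)/M)$. Since $U_i=V_{\lambda_i}+\lambda_iZ$, temporal consistency \eqref{eq:consistency} gives
\[
b(a)\,e^{d(a)}=\pi_{\lambda_i}(a\mid s).
\]
Thus $b\,e^d$ is a probability vector, and $b$ is a sub-probability vector by feasibility. Lemma~\ref{lem:holder} and \eqref{eq:sandwich} now give
\[
S\le e^{\alpha\xi}F(s)\sum_a\rho_j(a)^{1-\alpha}\,b(a)^\alpha\Big(1+\frac{d(a)}M\Big)\le e^{\alpha\xi}F(s).
\]
As we also have $S\le1$, Lemma~\ref{lem:min} yields $S\le F(s)+\alpha\xi$. Finally, $\alpha\E\xi\le(1-\gamma)/(2n)$ by Lemma~\ref{lem:residual}. Substituting in \eqref{eq:EY} completes the induction.
\end{proof}

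\section{Proof of Lemma~\ref{lem:convergence}}\label{app:convergence}
\begin{proof}
We show by induction on $i$ that
\begin{equation}\label{eq:invariant}
U_i\text{ is $\lambda_i$-feasible}\qquad\text{and}\qquad U_i-V_{\lambda_i}\le\lambda_i\Delta .
\end{equation}
For $i=0$, we have $\B U_0\le1+2p\gamma-2p=-1$, and feasibility follows from $\lambda_0=1/\ln A$. Also, $U_0-V_{\lambda_0}\le2p\le\lambda_0\Delta$ by \eqref{eq:params}.

Assume \eqref{eq:invariant} at phase $i$. By Lemmas~\ref{lem:preserve} and~\ref{lem:feasible}, $U_{i+1}$ is $\lambda_{i+1}$-feasible. Let $Z$ be as in Lemma~\ref{lem:weight}, let $D$ be as in \eqref{eq:D}, and put $\eta\triangleq1/(2n)+p^{-2}$. Jensen's inequality and Lemma~\ref{lem:weight} give
\[
Z(s)+D(s)\le\phi(Z(s)),\qquad\text{where}\quad\phi(z)\triangleq z+w\ln\Big(1-\frac z{n+\Delta}+\eta\Big).
\]
On $[0,\Delta]$, we have $\phi'(z)\ge1-w/(n+\Delta-z)\ge0$, so $\phi(Z(s))\le\phi(\Delta)$. By \eqref{eq:params},
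\[
\frac n{n+\Delta}+\eta\le\frac{0.5+0.37+0.001}{\sqrt p}\le\frac1{\sqrt p}.
\]
Using $w\ge n/2$ and $n\ln p\ge20$, we conclude that
\[
\frac{U_{i+1}-V_{\lambda_i}}{\lambda_i}\le\Delta-\frac n4\ln p+1\le\Delta-\frac n5\ln p .
\]

We now lower the temperature. Our choice of $\theta$ ensures that
\[
(1-\theta)(\Delta+p\ln A)\le\frac{\ln p}{13\sqrt p}\cdot\frac52n\sqrt p\le\frac n5\ln p .
\]
Therefore, by Lemma~\ref{lem:feasible},
\[
U_{i+1}-V_{\lambda_{i+1}}\le\lambda_i\Big(\Delta-\frac n5\ln p+(1-\theta)\,p\ln A\Big)\le\theta\lambda_i\Delta=\lambda_{i+1}\Delta .
\]
This proves \eqref{eq:invariant}. A last use of Lemma~\ref{lem:feasible} gives
\[
0\le U_i-V^\star\le\lambda_i(\Delta+p\ln A)\le\frac{5n\sqrt p}{2\ln A}\,\theta^i\le\Big(5p+\frac{5\sqrt p}{2\ln2}\Big)\theta^i\le6p\,\theta^i.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:guarantee}}\label{app:guarantee}
\subsection{Bound on the error}
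By Lemmas~\ref{lem:residual} and~\ref{lem:convergence} and the choice of $I$,
\[
\E\max_a|\hat Q(s,a)-Q^\star(s,a)|\le\frac{\lambda_I}{2p}+6p\,\theta^I\le7p\,e^{-(1-\theta)I}\le\epsilon .
\]

\subsection{Bound on the number of calls}
Let $c_i(t)$ and $c'_i(t)$ be the numbers of simulator calls made by $\Step(i,s)$ and $\Res(i,s)$ when $t$ steps remain at $s$. These numbers are deterministic, and $c_i(0)=0$.

An invocation of $\Tree(i,\cdot,\cdot)$ at depth $d$ below $\Tree(i,s,n)$ is identified by $d$ actions and by round indices $n\ge j_1\ge\dots\ge j_d\ge1$. There are $A^d\binom{n+d-1}{d}$ such invocations. Each nonterminal one calls \Res{} once and makes at most $An$ simulator calls of its own. Hence, for $t\ge1$,
\begin{align}
c_i(t)&\le\sum_{d=0}^{t-1}A^d\binom{n+d-1}{d}\big(c'_i(t-d)+An\big),\label{eq:cost1}\\
c'_i(t)&=Am_i+A\sum_{k=0}^{i-1}m_{i-k}\big(1+c_k(t-1)+c_k(t)\big).\label{eq:cost2}
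\end{align}

Let $x\triangleq1-1/\ln p$ and $\Gamma\triangleq27Am(1-x)^{-n}$. We claim that
\[
c_i(t)\le\Gamma^{i+1}(A/x)^t\qquad\text{for all $i$ and $t$.}
\]
Suppose that this holds for all phases $k<i$. By \eqref{eq:params}, $m_d\le2^{d+1}m$. Since $\Gamma\ge4$, we also have $\sum_{d\ge1}2^d\Gamma^{1-d}\le4$. Then \eqref{eq:cost2} gives
\begin{equation}\label{eq:cost3}
c'_i(t)+An\le2^{i+1}Am+An+6Am\,(A/x)^t\sum_{d=1}^i2^d\,\Gamma^{i+1-d}\le27Am\,\Gamma^i(A/x)^t .
\end{equation}
Substituting in \eqref{eq:cost1} and using $\sum_{d\ge0}\binom{n+d-1}{d}x^d=(1-x)^{-n}$ proves the claim for phase $i$.

The planner makes at most $c'_I(t)$ calls for some $t\le H$. By \eqref{eq:cost3},
\[
\ln N\le H\ln A+H\ln(1/x)+(I+1)\ln\Gamma .
\]
Here $\ln(1/x)\le2/\ln p$, and
\[
\ln\Gamma=\ln(27Am)+n\ln\ln p=O\big(\sqrt p\,\ln A\,\ln\ln p\big),\qquad I+1=O\Big(\frac{\sqrt p\,\ln(p/\epsilon)}{\ln p}\Big).
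\]
Dividing by $\ln A\ge\ln2$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:complexity}}\label{app:complexity}
\subsection{Upper bound in the episodic case}
Let $p=H/\ln(eH/\epsilon)$ and $\gamma=1-1/p$. Multiply the rewards of layer $h$ by $\gamma^{H-h}$, and give the resulting MDP the discount $\gamma$. Its rewards remain in $[0,1]$. Its return from layer $h$ is exactly $\gamma^{H-h}$ times the original undiscounted return.

The planner runs Thin-Tree Descent on this MDP with accuracy $\epsilon'\triangleq\epsilon\gamma^H/(2H)$, and it plays a maximizer $\hat a$ of $\hat Q(s,\cdot)$. In the original MDP,
\[
V^\star(s)-\E Q^\star(s,\hat a)\le2\epsilon'\gamma^{-H}=\epsilon/H .
\]
Backward induction shows that the planner is $\epsilon$-sound. Since $p\le H$ and $\ln(1/\gamma)\le2/p$,
\[
\ln(p/\epsilon')\le2\ln(eH/\epsilon)+2H/p=4H/p .
\]
Theorem~\ref{thm:guarantee} therefore gives $\log_AN\le(1+O(\omega(p)))H$.

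\subsection{Upper bound in the discounted case}
Let $W_t$ be the optimal value of the problem truncated after $t$ steps. Rewards lie in $[0,1]$, so $W_t\le W_{t+1}$ and $V^\star-W_t\le p\gamma^t$. Set
\[
H\triangleq1+\big\lceil\ln(2p/\epsilon)/\ln(1/\gamma)\big\rceil .
\]
At each state, the planner runs Thin-Tree Descent on the $H$-step truncation with accuracy $\epsilon'\triangleq\epsilon/(4p)$, and it plays greedily. Its policy $\pi$ satisfies
\[
\E_{a\sim\pi(\cdot\mid s)}(R+\gamma\P W_{H-1})(s,a)\ge W_H(s)-2\epsilon'\ge W_{H-1}(s)-2\epsilon' .
\]
Iterating this inequality gives
\[
V^\pi\ge W_{H-1}-2p\epsilon'\ge V^\star-\epsilon .
\]
Because $1/p\le\ln(1/\gamma)\le2/p$, we have $H\le(1+O(1/\ln p))H_{\gamma,\epsilon}$ and $p\ln(p/\epsilon')=O(H_{\gamma,\epsilon})$. The bound follows from Theorem~\ref{thm:guarantee}.

\subsection{Lower bounds}
This is the argument of \citet{kmn02}, included for completeness. Take a deterministic $A$-ary tree of depth $h\ge2$, in which all rewards are zero except at one uniformly random leaf. Consider a planner of cost $N$ that acts for $h$ steps from the root, and fix its random bits.

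When all rewards are zero, the planner inspects at most $hN$ leaves and arrives at one. If the special leaf is not among these, the run is unchanged. So the planner arrives at the special leaf with probability at most $(hN+1)/A^h$. If this probability is at least $1/2$, then $N\ge A^h/(4h)$, and hence
\begin{equation}\label{eq:needle}
\log_AN\ge h-\log_2(4h).
\end{equation}

For (i), take $h=H$ and pay reward one for the action that enters the special leaf. Soundness with $\epsilon\le1/2$ forces a success probability of at least $1/2$. We conclude from \eqref{eq:needle} and $\log_2(4H)\le2\ln(eH/\epsilon)=2H/p$.

For (ii), make the leaves absorbing and pay reward one at each step spent in the special leaf. Take $h=\lfloor\ln(p/(2\epsilon))/\ln(1/\gamma)\rfloor$. The optimal value at the root is $p\gamma^h\ge2\epsilon$, so soundness again forces a success probability of at least $1/2$. We have $H_{\gamma,\epsilon}-p\le h\le H_{\gamma,\epsilon}$ and $H_{\gamma,\epsilon}\ge(p\ln p)/2$. Thus \eqref{eq:needle} gives $\log_AN\ge(1-O(1/\ln p))H_{\gamma,\epsilon}$.\qed

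\section{Technical Lemmas}\label{app:technical}
\begin{lemma}\label{lem:holder}
Let $1<n\le M$ and $\alpha=1/n$, and let $d(a)>-M$ for all $a$. If $\rho$, $b$ and $b\,e^d$ are sub-probability vectors, then
\[
\sum_a\rho(a)^{1-\alpha}\,b(a)^\alpha\Big(1+\frac{d(a)}M\Big)\le1 .
\]
\end{lemma}
\begin{proof}
By H\"older's inequality, the left-hand side is at most $\big(\sum_ab(a)(1+d(a)/M)^n\big)^\alpha$. Let $\tau\triangleq n/M\in(0,1]$. Using $1+u\le e^u$ and H\"older's inequality once more,
\[
\sum_ab(a)\Big(1+\frac{d(a)}M\Big)^n\le\sum_ab(a)\,e^{\tau d(a)}=\sum_ab(a)^{1-\tau}\big(b(a)\,e^{d(a)}\big)^\tau\le1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:min}
If $u\ge0$, $0\le S\le1$ and $S\le e^uF$, then $S\le F+u$.
\end{lemma}
\begin{proof}
We have $S-F\le S(1-e^{-u})\le u$.
\end{proof}

\end{document}
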